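\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\mathds{1}}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}

\begin{document}

\title{Separating Main and Spillover Effects in Twin Studies:\\ an Observable Criterion under Shared Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If one twin's exposure can affect the other twin's outcome, the co-twin control method estimates only the difference between a spillover effect and a main effect. We study when the two can be separated in exposure-discordant pairs, with shared confounders that are unmeasured and of arbitrary dimension. We assume that outcomes are bounded and that, given the shared confounders, the twins are exchangeable and each is independent of the co-twin's covariates and exposure. For main effects we also assume that there is no non-shared confounding. We derive bounds that need no sensitivity parameter and no completeness condition. At every law satisfying an overlap condition, their width is optimal up to a constant depending on the overlap. At such laws the effects are therefore identified if and only if an observable residual twin covariance of the exposure is zero. In a second model, where the twins' potential outcomes are also conditionally independent, they are identified if and only if this covariance or its analog for the outcome is zero. At the same laws and at every sample size, penalized versions of these covariances give, up to constants, the shortest expected length of a confidence interval that is valid over the whole model. This length is at least of order $n^{-1/4}$ in the first model, and we characterize when it is of order $n^{-1/2}$ in the second. We construct intervals with finite-sample coverage that attain the optimal order when the covariates take finitely many values.
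\end{abstract}

\noindent\textbf{Keywords:} Co-twin control method; Honest confidence interval; Partial identification; Unmeasured confounding

\section{Introduction}

Twins are valuable for causal inference because they are matched on genetic and family factors, most of which are never measured. The co-twin control method uses this matching by comparing the members of pairs that are discordant for an exposure \cite{Sjolander12}. With behavioral exposures, however, each twin's exposure may well affect both outcomes. Smith et al.\ \cite{Smith} showed that the comparison then estimates a spillover effect minus a main effect; see also \cite{Petersen,Sjolander16}. A null finding can thus conceal two large effects. To recover the effects separately, Smith et al.\ assumed that all confounders, including the shared ones, are measured. This gives up the chief advantage of the design, and they called for sensitivity analyses of the assumption.

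Several methods allow for unmeasured shared confounding. Mallinson and Elwert \cite{Mallinson} identify a sibling spillover effect in a linear model if spillover runs in one direction. If it runs both ways they obtain the difference between the two directions, which is zero for randomly labeled twins. Proximal methods \cite{Miao,Cui,Kallus}, developed for dyads by Egami and Tchetgen Tchetgen \cite{Egami}, are nonparametric. They assume completeness, or the existence of bridge functions given the confounder, and so require the proxies to be rich enough relative to an unobserved variable. Completeness is in general untestable even among observed variables \cite{Canay}. Ghassami et al.\ \cite{Ghassami} give proxy-based bounds without it, and Kang et al.\ \cite{Kang} give bounds without sensitivity parameters in a linear factor model. To our knowledge, it has not been known which distributions of twin data identify the two effects when the shared confounder is unrestricted, or how precisely the effects can then be estimated.

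In this paper we answer both questions for bounded outcomes in discordant pairs, at all laws that satisfy an overlap condition. Our principal assumption is that, given the shared factors, a twin is independent of the co-twin's covariates and exposure. Main effects also require the usual absence of non-shared confounding. The starting point is that a twin covariance is the variance of a conditional mean given \emph{all} shared factors. Hence the imbalance in unmeasured confounders that a weighting scheme leaves behind is itself observable. This yields bounds. Our main results are the converses: up to constants depending on the overlap, no other feature of the data can narrow the bounds, and a penalized form of their width is the best possible length of a confidence interval.

Section 2 describes the models and the effects. Section 3 presents the bounds and the criterion for identification, and Section 4 treats confidence intervals. Section 5 works through examples, and Section 6 discusses limitations. Proofs are in the appendices.

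\section{Background}

\subsection{Notation and data structure}

Twin $j\in\{1,2\}$ has individual covariates $X_j\in\X$ and a binary exposure $A_j$, and we write $W_j=(X_j,A_j)$. As in \cite{Smith}, $Y_j^{a,b}$ is the potential outcome of Twin $j$ under own exposure $a$ and co-twin exposure $b$. Outcomes take values in a Borel subset of $[0,1]$. The full data for Twin $j$ are $Z_j=(W_j,Y_j^{0,0},Y_j^{0,1},Y_j^{1,0},Y_j^{1,1})$, and for a function $g$ we write $g_j=g(Z_j)$.

We observe $n$ independent copies of $O=(W_1,W_2,Y_1,Y_2)$, whose law is $P$. Measured shared covariates such as zygosity are handled by working within a stratum. The remaining shared factors are denoted by $U$. Both $X_j$ and $U$ take values in arbitrary standard Borel spaces. A \emph{structure} is a joint law of $(U,Z_1,Z_2)$.

\subsection{Two models with unmeasured shared confounding}

Fix a Borel set $B\subseteq\X$, and consider the following assumptions:
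\begin{align*}
\textbf{A1}:&\ \ Y_j=Y_j^{A_j,A_{3-j}} && \mbox{\emph{(consistency)}}\\
\textbf{A2}:&\ \ (Z_1,Z_2)\mbox{ and }(Z_2,Z_1)\mbox{ have the same law given }U && \mbox{\emph{(symmetry)}}\\
\textbf{A3}:&\ \ Z_1\ci W_2\mid U && \mbox{\emph{(independent exposures)}}\\
\textbf{A4}:&\ \ Y_j^{a,b}\ci A_j\mid (U,\,X_j\in B)\mbox{ for all }a,b && \mbox{\emph{(no non-shared confounding)}}\\
\textbf{A5}:&\ \ Z_1\ci Z_2\mid U && \mbox{\emph{(independent outcomes)}}
\end{align*}
\emph{Model I} assumes \textbf{A1}--\textbf{A4}, and \emph{Model II} assumes \textbf{A1}--\textbf{A5}. Neither restricts the dimension of $U$, the way it acts, or the form of the interference.

For $B=\{x\}$, Model I corresponds to the co-twin control diagram with interference in \cite[Figure 1b]{Smith}, without the bidirected arc between the exposures. Model II also omits the arc between the outcomes. A common cause that acts on both twins in the same way is still allowed, since it can be counted in $U$. Assumption \textbf{A3} does exclude an effect of one exposure on the other, and causes that push the two exposures apart.

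\subsection{Causal effects in discordant pairs}

Let $D=\{A_1\ne A_2,\ X_1\in B,\ X_2\in B\}$, and assume that $\pi=P(D,A_1=0)$ is positive. Put $\beta^{a,b}=E[Y_1^{a,b}\mid D]$. Taking $B=\X$ gives all discordant pairs, and taking $B=\{x\}$ for a discrete covariate gives the subgroup studied in \cite{Sjolander12,Smith}.

Write $p_a(U)=P(A_j=a,X_j\in B\mid U)$. By \textbf{A2}--\textbf{A4},
\[
E\big[Y_1^{a,b}\,\ind(D,A_1=a')\big]=E\Big[E[Y_1^{a,b}\mid U,X_1\in B]\,p_0(U)\,p_1(U)\Big]
\]
for both values of $a'$. Hence $\beta^{0,1}=E[Y_1\mid D,A_1=0]$ and $\beta^{1,0}=E[Y_1\mid D,A_1=1]$. The co-twin control method reports the difference of these two means. The spillover effect $\beta_{sp}=\beta^{0,0}-\beta^{0,1}$ and the main effect $\beta_{main}=\beta^{0,0}-\beta^{1,0}$ both require one more number,
\[
\beta:=\beta^{0,0}=E[Y_1^{0,0}\mid D,A_1=0].
\]
We therefore study $\beta$. Results for $\beta^{1,1}$ follow by exchanging the exposure labels. If \textbf{A4} is dropped, all of our results hold for $E[Y_1^{0,0}\mid D,A_1=0]$. They then describe the spillover effect on the unexposed twin under both shared and non-shared confounding.

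\section{Identification under unmeasured shared confounding}

\subsection{Observable bounds}

Let $t=\ind(A=1,X\in B)$ and $y=\ind(A=0,X\in B)\,Y^{0,0}$, so that $\pi\beta=E[y_1t_2]$. Let $\G$ be the set of bounded measurable functions of $W$ that vanish when $A=1$. For $q,h\in\G$, define
\begin{align*}
M_A(q)&=E\big[(t-q)_1(t-q)_2\big], \qquad M_Y(h)=E\big[(y-h)_1(y-h)_2\big],\\
m(q,h)&=E\big[y_1q_2+h_1t_2-h_1q_2\big].
\end{align*}
All three are functionals of $P$, because $Y_j^{0,0}$ enters only when both twins are unexposed. The function $q$ reweights unexposed co-twins so that they resemble exposed ones, and $h$ predicts the outcome. For $\lambda\ge0$, let
\[
S_A(\lambda)=\inf_{q\in\G}\big\{M_A(q)+\lambda(1+Eq_1^2)\big\},\qquad
S_Y(\lambda)=\inf_{h\in\G}\big\{M_Y(h)+\lambda(1+Eh_1^2)\big\}.
\]
We call $S_A=S_A(0)$ and $S_Y=S_Y(0)$ the \emph{residual twin covariances} of the exposure and of the outcome. When $\X$ is finite they are Schur complements in matrices of cross-twin moments.

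\begin{theorem}\label{bounds}
In Model I, $S_A\ge0$, and $m^*=\lim_i m(q^{(i)},0)$ exists and is the same for all sequences in $\G$ with $M_A(q^{(i)})\to S_A$. Moreover:
\begin{enumerate}
\item[(a)] In Model I, $|\pi\beta-m^*|\le\sqrt{S_A}$.
\item[(b)] In Model II, $S_Y\ge0$ and $|\pi\beta-m^*|\le\sqrt{S_AS_Y}$.
\item[(c)] If $B=\X$ and $S_A=0$, then \textbf{A1}--\textbf{A3} identify the law of $(W_1,Y_1^{A_1,0})$ in the whole population.
\end{enumerate}
\end{theorem}

The functional $m(q,h)$ has the doubly robust form used in proximal inference \cite{Cui,Kallus}, and the product in (b) resembles omitted variable bounds \cite{Chernozhukov,Kang}. What is particular to twins is that both factors are observed without any model for $U$. For instance, $M_A(q)=E\big[E[t_1-q_1\mid U]^2\big]$, by the identity that underlies the classical intraclass correlation. So $M_A(q)=0$ certifies that $q$ balances every shared confounder.

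This identity also bears on the smaller model of Smith et al., whose observable restrictions include $A_1\ci W_2\mid X_1$. That restriction gives $E[g_1g_2]=0$, and hence $E[g_1\mid U]=0$, for $g=\{A-P(A=1\mid X)\}\ind(X\in B')$ and every Borel $B'$. Under \textbf{A2} and \textbf{A3} it therefore \emph{implies} $A_1\ci U\mid X_1$.

\subsection{A necessary and sufficient condition}

Theorem \ref{bounds} uses only a few moments of the outcomes, so one might expect the full law $P$ to say much more. We show that under overlap it does not.

Let $V=(W,Y^{A,0},Y^{A,1})$. Both $O$ and $y_1t_2$ are functions of $(V_1,V_2)$. For $\kappa\ge1$ and $0<\gamma\le1$, we call $P$ \emph{$(\kappa,\gamma)$-regular} in a model if it is generated by some structure in that model for which there is a probability law $\mu$ for $V$ such that:
\begin{align*}
\textbf{R1}:&\ \ \mbox{given }U,\ (V_1,V_2)\mbox{ has a density in }[\kappa^{-2},\kappa^2]\mbox{ with respect to }\mu\otimes\mu;\\
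\textbf{R2}:&\ \ \mbox{under }\mu,\ \ Y^{A,0}\ci Y^{A,1}\mid W,\quad E_\mu[t]\ge\gamma,\quad E_\mu[\mathrm{Var}_\mu(y\mid W)]\ge\gamma.
\end{align*}
Here $\mu$ is only a reference measure, such as a uniform distribution. The substantive condition is \textbf{R1}, which says that the shared factors change probabilities by at most a bounded factor. If covariates and outcomes take finitely many values, with at least two outcome values, then every law in the relative interior of the model is regular (Appendix B.1).

Let $\Theta_\I(P)$ and $\Theta_\II(P)$ be the \emph{identified sets}: the values of $\beta$ over all structures in the model, regular or not, that generate $P$. We write $|\cdot|$ for the length of a set.

\begin{theorem}\label{converse}
The identified sets are intervals, and the following hold.
\begin{enumerate}
\item[(a)] If $P$ is $(\kappa,\gamma)$-regular in Model I, then for some $c=c(\kappa,\gamma)>0$,
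\[
c\,\frac{\sqrt{S_A}}{\pi}\ \le\ |\Theta_\I(P)|\ \le\ \frac{2\sqrt{S_A}}{\pi}.
\]
Thus $\beta_{sp}$ and $\beta_{main}$ are identified in Model I if and only if $S_A=0$.
\item[(b)] If $P$ is $(\kappa,\gamma)$-regular in Model II, then
\[
\frac1{10\kappa^6}\cdot\frac{2\sqrt{S_AS_Y}}{\pi}\ \le\ |\Theta_\II(P)|\ \le\ \frac{2\sqrt{S_AS_Y}}{\pi}.
\]
Thus $\beta_{sp}$ and $\beta_{main}$ are identified in Model II if and only if $S_AS_Y=0$.
\item[(c)] In (b), suppose also that in the structure of \textbf{R1} the density of $Y^{0,0}$ given $(U,X,A=0)$, relative to its law given $(X,A=0)$ under $\mu$, is within $1/(40\kappa^5)$ of one. Then $\Theta_\II(P)$ is exactly the closed interval with endpoints $(m^*\pm\sqrt{S_AS_Y})/\pi$.
\end{enumerate}
\end{theorem}

Part (c) shows that the endpoints in Theorem \ref{bounds}(b) are sharp when $U$ acts weakly enough on the outcome. The proof of (b) applies a reflection of $L^2(U)$ to the outcome distributions, in the spirit of the rotations used for factor models in \cite{Kang}. This leaves $P$ unchanged and moves $\beta$ to an endpoint. The reflected densities can be negative and unbounded, however, so the proof must then build a new confounder from them.

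\section{Confidence intervals under unmeasured shared confounding}

\subsection{The shortest attainable length}

A finite sample cannot establish that $S_A$ is exactly zero, so a confidence interval should not take identification for granted. Fix $\alpha\in(0,1)$. A (measurable) confidence set is \emph{honest} in a model if it covers $\beta$ with probability at least $1-\alpha$ under every structure in the model. Let $L_{\I,n}(P)$ and $L_{\II,n}(P)$ be the infimum of the expected length at $P$ over all honest sets based on $n$ pairs. This is a law-by-law benchmark of the kind used in \cite{CaiLowXia}.

\begin{theorem}\label{length}
There are constants $0<c<C$, depending only on $(\kappa,\gamma,\alpha)$, such that for every $n\ge2$ and every $P$ that is $(\kappa,\gamma)$-regular in the model concerned,
\[
c\ \le\ \frac{L_{\I,n}(P)}{\sqrt{S_A(n^{-1/2})}}\ \le\ C,
\qquad
c\ \le\ \frac{L_{\II,n}(P)}{\sqrt{S_A(n^{-1/2})\,S_Y(n^{-1/2})}}\ \le\ C .
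\]
The same holds with $\beta$ replaced by $\beta_{sp}$ or $\beta_{main}$.
\end{theorem}

No smoothness, rank or completeness condition appears. The one formula covers laws at which the effects are unidentified, identified through an ill-posed problem, or identified through a well-posed one.

\begin{corollary}\label{rates}
At every regular law in Model I, $L_{\I,n}(P)\ge c\,n^{-1/4}$. At a regular law in Model II, $L_{\II,n}(P)=O(n^{-1/2})$ if and only if $M_A(q)=M_Y(h)=0$ for some square-integrable functions $q,h$ of $W$ that vanish when $A=1$.
\end{corollary}

The exponent $1/4$ arises as it does in finite mixtures \cite{Chen}. A hidden factor with effect $\epsilon$ on the exposure changes the twin covariance by only $\epsilon^2$, but it can change $\beta$ by order $\epsilon$.

\subsection{A data-driven interval}

The benchmark allows the procedure to be tuned to $P$. We now give one that is not. Let $K$ be a measurable positive semidefinite kernel on $\X$ with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\Hs$. Identify $q\in\Hs$ with $\ind(A=0)q(X)\in\G$, and put
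\[
N(q)=(1+\|q\|_\Hs^2)^{1/2},\qquad \epsilon_n=2\big\{1+\sqrt{2\log(2/\alpha)}\big\}/\sqrt n .
\]
Hats denote sample means. For Model II, let $C_n$ be the interval of all $\theta\in[0,1]$ such that
\begin{equation}\label{interval}
\begin{split}
|\hat\pi\theta-\hat m(q,h)|\le{}&\big\{\hat M_A(q)+\epsilon_nN(q)^2\big\}_+^{1/2}\big\{\hat M_Y(h)+\epsilon_nN(h)^2\big\}_+^{1/2}\\
&+2\epsilon_nN(q)N(h)
\end{split}
\end{equation}
for all $q,h$ in a fixed countable dense subset of $\Hs$. For Model I, take $h=0$ and replace the second square root by $1$. Let $S_A^\Hs(\lambda)=\inf_{q\in\Hs}\{M_A(q)+\lambda N(q)^2\}$, and define $S_Y^\Hs(\lambda)$ likewise.

\begin{theorem}\label{adaptive}
For every $n$, $C_n$ is honest in its model. At every law of that model, regular or not, and with $\lambda=n^{-1/2}$,
\[
E|C_n|\le\frac{C(\alpha)}{\pi}\times
\begin{cases}\sqrt{S_A^\Hs(\lambda)}&\mbox{in Model I,}\\[2pt] \sqrt{S_A^\Hs(\lambda)S_Y^\Hs(\lambda)}&\mbox{in Model II.}\end{cases}
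\]
\end{theorem}

If $\X$ is finite, take $K(x,x')=\ind(x=x')$. Then $S^\Hs(\lambda)\le S(\lambda)/p_{\min}$ for each factor, where $p_{\min}$ is the smallest positive value of $P(X=x,A=0)$. So $C_n$ has the optimal order at all regular laws simultaneously. For general $\X$, if $\Hs$ is dense in $L^2$ of the law of $X$ given $A=0$, then $S^\Hs(\lambda)\to S(0)$ as $\lambda\to0$. So $E|C_n|\to0$ whenever $S_A=0$ in Model I, or $S_AS_Y=0$ in Model II.

\section{Examples}

\subsection{Studies without individual covariates}

Suppose that $\X=B$ is a single point. Write $P_{ab}=P(A_1=a,A_2=b)$ and assume $P_{00}>0$. Let $\psi=P_{00}P_{11}/P_{01}^2$ be the cross ratio of the exposures, the measure of association that Smith et al.\ use in their propensity score model. Let $Q$ denote the law given $A_1=A_2=0$. Minimizing over constants gives $S_A=\pi^2(\psi-1)/P_{00}$ and $S_Y=P_{00}\,\mathrm{Cov}_Q(Y_1,Y_2)$. In Model II, therefore,
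\[
\big|\beta-E_Q[Y_1]\big|\ \le\ \sqrt{(\psi-1)\,\mathrm{Cov}_Q(Y_1,Y_2)} .
\]
In Model I the identified set can be given exactly, with no regularity condition.

\begin{proposition}\label{nocov}
In this setting, with $\bar Y=(Y_1+Y_2)/2$, every $P$ in Model I has
\[
\Theta_\I(P)=\big\{E_Q[w\bar Y]:\ w=w(\bar Y)\ge0,\ \ E_Q[w]=1,\ \ E_Q[w^2]\le\psi\big\}.
\]
\end{proposition}

This has the form of a variance-based sensitivity analysis \cite{Huang}, except that the data supply the sensitivity parameter.

\subsection{Studies with a continuous covariate}

Let $U$ be arbitrary, and let $G=G(U)$ be a bounded scalar liability with $\mathrm{logit}\,P(A=1\mid U)=G$. Suppose that $X=G+\varepsilon$, where $\varepsilon$ is Laplace with scale $1/4$ and independent of $U$, and take $B=\mathbb{R}$. Given $U$, let all covariates, exposures and potential outcomes be independent. Let the outcomes be binary, with conditional means bounded away from $0$ and $1$. This law is regular, with $\mu$ the product of the law of $\varepsilon$ and uniform laws.

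The square-integrable weight $q=\frac{15}{16}e^X\ind(A=0)$ satisfies $E[t_1-q_1\mid U]=0$. Hence $S_A(\lambda)\asymp\lambda$, and both effects are identified in Model I, although the analyst assumes none of this description. If $E[Y^{0,0}\mid U]$ is affine in $G$, then an affine $h$ has $M_Y(h)=0$, and $L_{\II,n}\asymp n^{-1/2}$. If $E[Y^{0,0}\mid U]$ is not a function of $G$, then $X$ is not complete for $U$ and $S_Y>0$. The effects remain identified, and $L_{\II,n}\asymp n^{-1/4}$.

Identification with a continuous covariate does not depend on such special forms. It is typical in the sense of Baire category.

\begin{proposition}\label{generic}
Let $\X=[0,1]$. The laws of $(W_1,W_2)$ allowed by \textbf{A2} and \textbf{A3} under which $(X_1,X_2)$ has a Lebesgue density form a complete metric space in total variation. Those with $S_A=0$ form a dense $G_\delta$ subset.
\end{proposition}

\section{Discussion}

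Separating main effects from spillover effects in discordant twins does not always require the shared confounders to be measured or modeled. In Models I and II, at regular laws, the observed distribution shows whether the effects are identified and, up to constants, how accurately they can be learned. The criterion is also useful in planning a study. A baseline measurement helps to the extent that it lowers $S_A(\lambda)$ or $S_Y(\lambda)$, whether or not it is a confounder. Without such measurements, strongly concordant exposures will often give wide bounds.

The results have limits. Assumption \textbf{A3} fails if one twin's exposure changes the other's. It implies $E[g_1g_2]\ge0$ for all bounded functions $g$ of $W$, so the data can refute it, but they cannot confirm it. Our main effects concern discordant pairs rather than all twins, and they rely on \textbf{A4}. The constants in Theorems \ref{converse} and \ref{length} deteriorate as $\kappa$ grows, and when the effects are not identified we have found the identified set exactly only in Theorem \ref{converse}(c) and Proposition \ref{nocov}. With continuous covariates, we have not shown that one procedure attains the benchmark at every law. Finally, $C_n$ uses conservative concentration bounds, and a sharper calibration would be desirable for samples of a few hundred pairs.

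\appendix

\section{The observable bounds}

Here we prove Theorem \ref{bounds}. Let $\nu$ be the law of $U$. Unmarked norms and inner products are those of $L^2(\nu)$. Put $Tg=E[g_1\mid U]$, which equals $E[g_2\mid U]$ by \textbf{A2}. Then $E[g_1g_2']=\langle Tg,Tg'\rangle$ holds in Model I whenever $g'$ is a function of $W$, and in Model II for all $g'$. Thus $M_A(q)=\|T(t-q)\|^2$ in both models, $M_Y(h)=\|T(y-h)\|^2$ in Model II, and
\begin{equation}\label{bias}
\pi\beta-m(q,h)=E\big[(y-h)_1(t-q)_2\big]=\langle T(y-h),T(t-q)\rangle .
\end{equation}
By the Cauchy--Schwarz inequality, in Models I and II respectively,
\begin{equation}\label{cs}
|\pi\beta-m(q,0)|\le\sqrt{M_A(q)},\qquad |\pi\beta-m(q,h)|\le\sqrt{M_A(q)M_Y(h)} .
\end{equation}

Let $\xi$ and $\eta$ be the projections of $Tt$ and $Ty$ onto $(T\G)^\perp$. Then $S_A=\|\xi\|^2$ and $\|\eta\|\le1$, and in Model II $S_Y=\|\eta\|^2$. Since $\|T(t-q)-\xi\|^2=M_A(q)-S_A$, every minimizing sequence has $T(t-q^{(i)})\to\xi$. By (\ref{bias}), $m^*$ exists, does not depend on the sequence, and satisfies
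\begin{equation}\label{center}
\pi\beta=m^*+\langle\eta,\xi\rangle .
\end{equation}
This gives (a) and (b). For (c), let $g$ be a bounded function of $(W,Y^{A,0})$. Here $t=\ind(A=1)$ and $\xi=0$, so $E[g_1]=\lim_iE\big[g_1\{\ind(A_2=0)+q_2^{(i)}\}\big]$. The integrand vanishes unless $A_2=0$, and then $g_1$ is observed. \qed

\section{The identified sets}

Here we prove Theorem \ref{converse}. The upper bounds follow from Theorem \ref{bounds}. A mixture of two structures in a model is again in the model once the mixing label is added to $U$, and both $P$ and $\pi\beta$ are linear under mixing. So the identified sets are intervals. We write $(f\otimes g)(v,v')=f(v)g(v')$ and $f^{\otimes2}=f\otimes f$.

\subsection{Constructing structures}

Call a function $k$ \emph{completely positive} if $k=\int\phi_u^{\otimes2}\,d\rho(u)$ for a finite measure $\rho$ on a standard Borel space and a jointly measurable $\phi\ge0$. Such functions form a convex cone.

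\begin{lemma}\label{build}
Any law of $(U,V_1,V_2)$ that is symmetric given $U$ and has $V_1\ci W_2\mid U$ extends to a structure in Model I. If $V_1\ci V_2\mid U$, it extends to a structure in Model II. In particular, every completely positive probability density with respect to $\mu\otimes\mu$ is the density of $(V_1,V_2)$ in a Model II structure.
\end{lemma}

\begin{proof}
For a twin with $A_j=1-a$, draw the missing pair $(Y_j^{a,0},Y_j^{a,1})$ from the law of $(Y^{A,0},Y^{A,1})$ given $(U,A=a,X\in B)$, or from a fixed law if $p_a(U)=0$. Use independent randomness for the two twins. This gives \textbf{A4} and preserves the symmetry and the conditional independence. For the last claim, give $U$ the law $(\int\phi_u\,d\mu)^2d\rho(u)$, and give each $V_j$ the conditional density $\phi_u/\int\phi_u\,d\mu$.
\end{proof}

Lemma \ref{build} shows that \textbf{A4} does not affect the possible values of $(P,E[y_1t_2])$, which justifies the remark at the end of Section 2.3.

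It also gives the claim about finitely many values in Section 3.2. Take $\mu$ uniform. The laws that are regular for this $\mu$ and some $\kappa$ form a convex set. This set is dense in the model, because we may replace each $V_j$, independently and with small probability, by a draw from $\mu$. In finite dimensions, a convex set contains the relative interior of its closure.

\begin{lemma}\label{sign}
Let $F\ge0$, and let $\phi_u$ be real-valued and jointly measurable with $|\phi_u|\le\Gamma(u)F$. Then $\int\phi_u^{\otimes2}d\nu+cF^{\otimes2}$ is completely positive for every finite $c\ge\int\Gamma^2d\nu$.
\end{lemma}

\begin{proof}
Integrate $\phi_u^{\otimes2}+\Gamma(u)^2F^{\otimes2}=\frac12\{\Gamma(u)F+\phi_u\}^{\otimes2}+\frac12\{\Gamma(u)F-\phi_u\}^{\otimes2}$.
\end{proof}

We also use the following identity, in which $\bar\phi=\int\phi_u\,d\nu$ and $r$ is a constant:
\begin{equation}\label{slack}
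\int\phi_u^{\otimes2}d\nu=\int(\phi_u-r\bar\phi)^{\otimes2}d\nu+(2r-r^2)\,\bar\phi^{\otimes2}.
\end{equation}

\subsection{The identified set in Model II}

Take the structure in \textbf{R1}. Given $U=u$, the $V_j$ are independent with a common density $f_u\in[1/\kappa,\kappa]$. The density of $(V_1,V_2)$ is $k=\int f_u^{\otimes2}d\nu$. Moreover $Tg(u)=\int gf_u\,d\mu$ is a bounded operator from $L^2(\mu)$ to $L^2(\nu)$, with adjoint
\begin{equation}\label{adjoint}
T^*\zeta=\int\zeta(u)f_u\,d\nu(u),\qquad |T^*\zeta|\le\kappa\|\zeta\| .
\end{equation}
We may assume $S_AS_Y>0$. Fix a sign and put $\beta^\pm=(m^*\pm\sqrt{S_AS_Y})/\pi$. We show that $(1-\delta)\beta+\delta\beta^\pm\in\Theta_\II(P)$, with $\delta=1/(10\kappa^6)$ in case (b) and $\delta=1$ in case (c). Using both signs then proves both parts.

\medskip\noindent\emph{The reflection.}
If $\eta/\|\eta\|=\pm\xi/\|\xi\|$ for the chosen sign, then $\beta=\beta^\pm$ by (\ref{center}) and we are done. Otherwise let $\zeta$ be the unit vector in the direction of $\eta/\|\eta\|\mp\xi/\|\xi\|$. Then $\zeta\perp T\G$, and
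\begin{equation}\label{reflect}
\eta-2\langle\zeta,\eta\rangle\zeta=\pm\|\eta\|\,\xi/\|\xi\| .
\end{equation}
Put $s=T^*\zeta$ and $d=\ind(A=0)E_\mu[s\mid W,Y^{A,0}]$. Both are bounded by $\kappa$. Since $E_\mu[sq]=\langle\zeta,Tq\rangle=0$ for all $q\in\G$, we have $E_\mu[d\mid W]=0$. Define
\[
f_u'=f_u-2\zeta(u)d,\qquad k'=\int (f_u')^{\otimes2}d\nu=k-2(d\otimes s+s\otimes d)+4\,d\otimes d .
\]

\medskip\noindent\emph{The observed law is unchanged.}
The law of $O$ is determined by the integrals of $g\otimes g'$, where for an exposure pattern $(a,b)$, $g$ is $\ind(A=a)$ times a bounded function of $(X,Y^{A,b})$, and $g'$ is $\ind(A=b)$ times a bounded function of $(X,Y^{A,a})$. Replacing $k$ by $k'$ changes such an integral by
\[
-2E_\mu[dg]E_\mu[sg']-2E_\mu[sg]E_\mu[dg']+4E_\mu[dg]E_\mu[dg'] .
\]
For the pattern $(0,0)$ we have $E_\mu[dg]=E_\mu[sg]$ and $E_\mu[dg']=E_\mu[sg']$, so the change is zero. For the other patterns, each of $g$ and $g'$ either vanishes on $\{A=0\}$ or is a function of $(W,Y^{A,1})$. In the first case it is orthogonal to $d$ because $d$ vanishes on $\{A=1\}$. In the second case it is orthogonal to $d$ by the independence in \textbf{R2} and $E_\mu[d\mid W]=0$. So the change is again zero. In particular, $k'$ integrates to one.

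\medskip\noindent\emph{The target moves to the endpoint.}
We have $E_\mu[dt]=0$, $E_\mu[dy]=E_\mu[sy]=\langle\zeta,\eta\rangle$ and $E_\mu[st]=\langle\zeta,\xi\rangle$. By (\ref{center}) and (\ref{reflect}),
\[
\iint(y\otimes t)\,k'\,d\mu\,d\mu=m^*+\langle\eta,\xi\rangle-2\langle\zeta,\eta\rangle\langle\zeta,\xi\rangle=\pi\beta^\pm .
\]
By Lemma \ref{build}, it remains to show that $(1-\delta)k+\delta k'$ is completely positive.

\medskip\noindent\emph{Positivity in case (b).}
Let $\bar f=\int f_u\,d\nu\in[1/\kappa,\kappa]$. Since $f_u\ge\kappa^{-2}\bar f$, identity (\ref{slack}) with $r=\kappa^{-2}$ shows that $k-\kappa^{-2}\bar f^{\otimes2}$ is completely positive. Also $|f_u'|\le\kappa^2(1+2|\zeta(u)|)\bar f$, so $k'+9\kappa^4\bar f^{\otimes2}$ is completely positive by Lemma \ref{sign}. Finally $(1-\delta)\kappa^{-2}\ge9\delta\kappa^4$ for $\delta=1/(10\kappa^6)$. This proves (b).

\medskip\noindent\emph{Positivity in case (c).}
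Let $\tilde f_u=E_\mu[f_u\mid W]$. On $\{A=0\}$, write $E_\mu[f_u\mid W,Y^{A,0}]=\tilde f_u\ell_u$, so that $|\ell_u-1|\le1/(40\kappa^5)$ by assumption. Because $E_\mu[d\mid W]=0$, we have $d=\int\zeta(u)\tilde f_u(\ell_u-1)\,d\nu$ on $\{A=0\}$. Hence
\[
|f_u'-f_u|\le|\zeta(u)|/(20\kappa^4),\qquad F:=\int f_u'\,d\nu\in[1/(2\kappa),\,2\kappa].
\]
Let $r=1/(4\kappa^2)$ and $\phi_u=f_u'-rF$, and note that $rF\le1/(2\kappa)$. If $|\zeta(u)|\le10\kappa^3$, then $f_u'\ge1/(2\kappa)$ and so $\phi_u\ge0$. For all other $u$,
\[
|\phi_u|\le2\kappa+\frac{|\zeta(u)|}{20\kappa^4}\le\frac{|\zeta(u)|}{4\kappa^2}\le\frac{|\zeta(u)|}{2\kappa}\,F .
\]
By (\ref{slack}), $k'=\int\phi_u^{\otimes2}d\nu+(2r-r^2)F^{\otimes2}$. Apply Lemma \ref{sign} to the second set of $u$, with $\Gamma=|\zeta|/(2\kappa)$ and $\int\Gamma^2d\nu=r\le2r-r^2$. It follows that $k'$ is completely positive. This proves (c). \qed

\subsection{The identified set in Model I}

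\begin{lemma}\label{split}
Let $P$ be $(\kappa,\gamma)$-regular in Model I, and put $c_0=1/(2\kappa^4)$. Then $P=c_0P^\circ+(1-c_0)P'$, where $P'$ is in Model I and $P^\circ$ is $(2\kappa,\gamma)$-regular in Model II. All three laws agree on $(W_1,W_2)$, and $\sqrt{S_Y}\ge\gamma/(2\kappa)$ at $P^\circ$.
\end{lemma}

\begin{proof}
Let $F_u$, $f_u$ and $\tilde f_u$ be the densities of $(V_1,V_2)$, $V_1$ and $W_1$ given $U=u$. By \textbf{A2}, \textbf{A3} and \textbf{R1}, $\tilde f_u^{\otimes2}\in[\kappa^{-2},\kappa^2]$, so $\tilde f_u\in[1/\kappa,\kappa]$. Put $e=y-E_\mu[y\mid W]$, and let $\omega$ be a random sign independent of $U$. Let $P^\circ$ be generated by twins who are independent given $(U,\omega)=(u,\omega)$, each with density $\tilde f_u(1+\omega e/2)$. This law is $(2\kappa,\gamma)$-regular. Given $U=u$ alone, the pair has density $F_u^\circ=\tilde f_u^{\otimes2}(1+e^{\otimes2}/4)\le5\kappa^2/4$.

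Therefore $(F_u-c_0F_u^\circ)/(1-c_0)$ is a symmetric probability density. Integrating out the outcomes of Twin 2 gives the product $(f_u-c_0\tilde f_u)\otimes\tilde f_u/(1-c_0)$. By Lemma \ref{build}, this density defines a law $P'$ in Model I. In all three structures, $(W_1,W_2)$ has density $\tilde f_u^{\otimes2}$ given $U=u$. Finally, in the structure for $P^\circ$, every $h\in\G$ satisfies
\[
\sqrt{M_Y(h)}\ \ge\ E\big[\omega\,(y-h)_1\big]=\tfrac12\int E_\mu[\tilde f_u\,e^2]\,d\nu\ \ge\ \gamma/(2\kappa).\qedhere
\]
\end{proof}

By mixing structures, $\Theta_\I(P)$ contains a translate of $c_0\Theta_\II(P^\circ)$. The laws $P$ and $P^\circ$ have the same $\pi$ and $S_A$. Part (b) applied to $P^\circ$ now gives part (a). \qed

\section{Confidence intervals}

Throughout, $\lambda=n^{-1/2}$. In C.1--C.3, $c$ and $C$ denote positive constants that depend only on $(\kappa,\gamma,\alpha)$ and may change between appearances.

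\subsection{The penalized problems}

Let $P$ be regular in Model II, with the notation of B.2. Let $\bar\G$ be the closure of $\G$ in $L^2(\mu)$. The orthogonal projection onto $\bar\G$ is $\Pi g=\ind(A=0)E_\mu[g\mid W]$. For $g^0\in\{t,y\}$, let
\[
R=\min_{g\in g^0+\bar\G}\big\{\|Tg\|^2+\lambda\|g\|_\mu^2\big\},
\]
with minimizer $g^*$, and put $\sigma=\lambda g^*/\sqrt R$. We attach the subscript $A$ when $g^0=t$ and $Y$ when $g^0=y$.

\begin{lemma}\label{ridge}
In both cases, with $\Lambda=\kappa+2\gamma^{-1/2}$:
\begin{enumerate}
\item[(i)] $R\ge\gamma\lambda$, and $\gamma S(\lambda)/(5\kappa)\le R\le2\kappa S(\lambda)$;
\item[(ii)] $\|\sigma\|_\mu^2\le\lambda$, and $g^*$ has a version in $g^0+\G$ for which $|\sigma|\le\Lambda$ everywhere;
\item[(iii)] $\|Tg\|^2+E_\mu[\sigma g]^2\ge R/2$ for every $g\in g^0+\G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=g^0-q$ with $q\in\bar\G$. By \textbf{R2}, $\|g\|_\mu^2\ge\|g^0-\Pi g^0\|_\mu^2\ge\gamma$. Since $|g^0|\le1$ and $\bar f\in[1/\kappa,\kappa]$,
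\[
\|g\|_\mu^2\le2\kappa(1+Eq_1^2),\qquad 1+Eq_1^2\le1+2\kappa+2\kappa\|g\|_\mu^2\le5\kappa\|g\|_\mu^2/\gamma .
\]
This gives (i). The first claim in (ii) follows from $\lambda\|g^*\|_\mu^2\le R$.

The first-order condition is $\lambda\Pi g^*=-\Pi T^*Tg^*$. Since $\|Tg^*\|\le\sqrt R$, (\ref{adjoint}) gives $|\Pi g^*|\le\kappa\sqrt R/\lambda$. Choose versions for which this bound and $|\Pi g^0|\le1$ hold everywhere. Then $g^*=g^0-\Pi g^0+\Pi g^*$ lies in $g^0+\G$, and $|\sigma|\le2\lambda/\sqrt R+\kappa\le\Lambda$.

The first-order condition also gives, for $g\in g^0+\G$,
\[
R=\langle Tg^*,Tg\rangle+\lambda E_\mu[g^*g]\le\sqrt R\,\big(\|Tg\|+|E_\mu[\sigma g]|\big),
\]
which implies (iii).
\end{proof}

\subsection{The lower bounds in Theorem \ref{length}}

We construct a law that is hard to distinguish from $P$ and has a long identified set. Consider Model II first. Let $0<r\le1/(4\kappa\Lambda)$, let $\omega_A,\omega_Y$ be independent random signs, and set
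\[
\phi_{u,\omega}=f_u+r(\omega_A\sigma_A+\omega_Y\sigma_Y).
\]
By Lemma \ref{ridge}(ii), $\phi_{u,\omega}\in[1/(2\kappa),2\kappa]$ and $\int\phi_{u,\omega}\,d\mu\in[1/2,3/2]$. Averaging $\phi_{u,\omega}^{\otimes2}$ gives $k+r^2(\sigma_A^{\otimes2}+\sigma_Y^{\otimes2})$. Its total mass $z$ satisfies $1\le z\le1+2r^2\lambda\le2$. Divide by $z$ to obtain a density $k_\lambda$. By Lemma \ref{build}, it defines a $(4\kappa,\gamma)$-regular law $P_\lambda$ in Model II.

By Lemma \ref{ridge}(iii), the unpenalized quantities $S_A$ and $S_Y$ at $P_\lambda$ are at least $r^2R_A/4$ and $r^2R_Y/4$. By Theorem \ref{converse}(b), the values of $\pi\beta$ compatible with $P_\lambda$ fill an interval of length at least $c\,r^2\sqrt{R_AR_Y}$. Since $\pi\le1$, the same lower bound holds for $|\Theta_\II(P_\lambda)|$.

In $L^2(\mu\otimes\mu)$, the distance from $k_\lambda$ to $k$ is at most $2r^2\lambda+(z-1)\kappa^2\le4r^2\kappa^2\lambda$. Since $k\ge\kappa^{-2}$ and $O$ is a function of $(V_1,V_2)$,
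\[
\chi^2(P_\lambda,P)\le16r^4\kappa^6/n,\qquad \chi^2(P_\lambda^n,P^n)\le\exp(16r^4\kappa^6)-1 .
\]
Fix $r=r(\kappa,\gamma,\alpha)$ so small that the total variation distance between $P_\lambda^n$ and $P^n$ is at most $(1-\alpha)/2$. Under $P_\lambda$, an honest set $J$ covers each point of $\Theta_\II(P_\lambda)$ with probability at least $1-\alpha$. By Fubini's theorem, as in \cite{Pratt},
\[
E_P|J|\ \ge\ \int_{\Theta_\II(P_\lambda)}P^n(\theta\in J)\,d\theta\ \ge\ \frac{1-\alpha}{2}\,|\Theta_\II(P_\lambda)|\ \ge\ c\sqrt{R_AR_Y}.
\]
Lemma \ref{ridge}(i) completes the bound for Model II.

For Model I, apply this construction to the law $P^\circ$ of Lemma \ref{split}, and put $P_\lambda=c_0P_\lambda^\circ+(1-c_0)P'$. Samples from $P_\lambda$ and $P$ are obtained from samples from $P_\lambda^\circ$ and $P^\circ$ by the same random replacement of observations. So the total variation bound is preserved. The function $S_A(\cdot)$ is the same at $P$ and $P^\circ$, while $S_Y(\lambda)\ge\gamma^2/(4\kappa^2)$ at $P^\circ$. Since $\pi\beta$ is linear under mixing, $|\Theta_\I(P_\lambda)|\ge c\sqrt{S_A(\lambda)}$, and we conclude as before.

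The identified sets of $\beta_{sp}$ and $\beta_{main}$ are translates of that of $\beta$, so the same argument applies to them. \qed

\subsection{The upper bounds in Theorem \ref{length}}

We use the empirical Bernstein inequality \cite[Theorem 4]{Maurer}. For $n\ge2$ i.i.d.\ variables in $[0,1]$ with unbiased sample variance $\hat v$, it states that with probability at least $1-\delta$ the mean exceeds the sample mean by at most
\[
\sqrt{2\hat v\log(2/\delta)/n}+7\log(2/\delta)/\{3(n-1)\}.
\]
Apply it in both directions with $\delta=\alpha/8$, after rescaling. For any bounded function $H$ of $O$, this gives an interval $\hat H\pm r_H$ that covers $E[H]$ with probability at least $1-\alpha/4$ under every law. Moreover,
\begin{equation}\label{radius}
E[r_H]+E|\hat H-E[H]|\ \le\ C\big\{\sqrt{E[H^2]/n}+\sup|H|/n\big\}.
\end{equation}

In Model II, let $q=t-g_A^*$ and $h=y-g_Y^*$ be the functions in $\G$ that Lemma \ref{ridge} provides at $P$. Form these intervals for $\pi$, $m(q,h)$, $M_A(q)$ and $M_Y(h)$, and let
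\[
J=\{\theta\in[0,1]:|\hat\pi\theta-\hat m|\le\Delta\},\qquad
\Delta=r_\pi+r_m+\sqrt{(\hat M_A+r_A)_+(\hat M_Y+r_Y)_+}\,.
\]
By (\ref{cs}), $J$ is honest over the whole model. Also $|J|\le\ind(\hat\pi<\pi/2)+4\Delta/\pi$, so by Chebyshev's inequality
\begin{equation}\label{len}
E|J|\le4/(n\pi)+4E[\Delta]/\pi .
\end{equation}

At $P$, conditions \textbf{R1} and \textbf{R2} give $\pi\ge\gamma^2/\kappa^2$. Let $g,g'\in\{g_A^*,g_Y^*\}$, with corresponding values $R,R'$. By Lemma \ref{ridge}(ii) and $\lambda^{-2}=n$,
\[
E[(g_1g_2')^2]\le\kappa^2nRR',\qquad \sup|g_1g_2'|\le\Lambda^2n\sqrt{RR'} .
\]
The function whose mean is $m(q,h)$ equals $y_1t_2-(g_Y^*)_1(g_A^*)_2$. Hence (\ref{radius}) gives
\[
E(\hat M_A+r_A)_+\le CR_A,\quad E(\hat M_Y+r_Y)_+\le CR_Y,\quad E[r_\pi+r_m]\le C\big(\lambda+\sqrt{R_AR_Y}\big).
\]
Since $\lambda\le\sqrt{R_AR_Y}/\gamma$, the Cauchy--Schwarz inequality and (\ref{len}) give $E|J|\le C\sqrt{R_AR_Y}$. Lemma \ref{ridge}(i) completes the bound.

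In Model I, take $q$ from Lemma \ref{ridge} applied to $P^\circ$, which has the same law of $(W_1,W_2)$ as $P$. Take $h=0$ and replace $\hat M_Y+r_Y$ by $1$. Honesty again follows from (\ref{cs}), and the bound on $E(\hat M_A+r_A)_+$ is unchanged. The function $y_1q_2$ is bounded by $1+C\sqrt{nR_A}$, so $E[r_m]\le C(\lambda+\sqrt{R_A})\le C\sqrt{R_A}$. Thus $E|J|\le C\sqrt{S_A(\lambda)}$.

For $\beta_{sp}$ or $\beta_{main}$, subtract $Y_1\ind(D,A_1=0)$ or $Y_1\ind(D,A_1=1)$ from the function that defines $m$, and let $\theta$ range over $[-1,1]$. Only the constants change. \qed

\begin{proof}[Proof of Corollary \ref{rates}]
Every factor $S(\lambda)$ in Theorem \ref{length} is at least $\lambda$. This gives the first claim. It also shows that $L_{\II,n}=O(n^{-1/2})$ if and only if both factors are $O(\lambda)$. If $S_A(\lambda)=O(\lambda)$, there is a sequence $q^{(n)}$, bounded in $L^2(\mu)$, with $T(t-q^{(n)})\to0$. Any weak limit point $q$ has $M_A(q)=0$. Conversely, if such a $q$ exists, truncating it gives $S_A(\lambda)\le\lambda(1+Eq_1^2)$. The same argument applies to $S_Y$.
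\end{proof}

\subsection{Proof of Theorem \ref{adaptive}}

Let $\Phi=(t,\,y,\,\ind(A=0)K(X,\cdot))\in\mathbb{R}^2\oplus\Hs$, whose squared norm is at most $2$. Let $\Psi$ be the tensor $\Phi_1\otimes\Phi_2$ with the entries $y_1t_2$ and $t_1y_2$ set to zero. Then $\Psi$ is a function of $O$ with Hilbert--Schmidt norm at most $2$. The quantities $M_A(q)$, $M_Y(h)$ and $-m(q,h)$ are the inner products of $E[\Psi]$ with
\[
(1,0,-q)^{\otimes2},\qquad(0,1,-h)^{\otimes2},\qquad(0,1,-h)\otimes(1,0,-q).
\]
Let $e_n$ be the Hilbert--Schmidt norm of $\hat\Psi-E[\Psi]$. For all $q$ and $h$, the three estimation errors are at most $e_nN(q)^2$, $e_nN(h)^2$ and $e_nN(q)N(h)$.

We have $E[e_n]\le2\lambda$, and changing one observation changes $e_n$ by at most $4/n$. By McDiarmid's inequality, $P(e_n>\epsilon_n)\le\alpha/2$. By Hoeffding's inequality, $P(|\hat\pi-\pi|>\epsilon_n)\le\alpha/2$. Outside these two events, (\ref{cs}) implies (\ref{interval}) at $\theta=\beta$ for all $q,h$. So $C_n$ is honest.

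For fixed $q,h$ in Model II, the right side of (\ref{interval}) is at most
\[
\Delta=\{1+(3\epsilon_n+e_n)/\lambda\}\,\{M_A(q)+\lambda N(q)^2\}^{1/2}\{M_Y(h)+\lambda N(h)^2\}^{1/2}.
\]
In Model I the same bound holds without the last factor. The first factor has mean at most $C(\alpha)$, and the product of the remaining factors is at least $\lambda\ge1/n$. Inequality (\ref{len}) holds for $C_n$ with this $\Delta$. Taking the infimum over $q$ and $h$ proves the theorem. \qed

\section{The examples}

\begin{proof}[Proof of Proposition \ref{nocov}]
Take any structure in Model I that generates $P$, and let $p=P(A_j=1\mid U)$. Under $Q$, $U$ has density $(1-p)^2/P_{00}$ with respect to $\nu$. By \textbf{A2} and \textbf{A3}, $E_Q[\bar Y\mid U]=Ty/(1-p)$. The weight $w=P_{00}\,p/\{\pi(1-p)\}$ therefore satisfies
\[
E_Q[w]=1,\qquad E_Q[w^2]=P_{00}E[p^2\ind(p<1)]/\pi^2\le\psi,\qquad E_Q[w\bar Y]=E[p\,Ty]/\pi=\beta .
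\]
Replacing $w$ by $E_Q[w\mid\bar Y]$ gives one inclusion.

Conversely, take a feasible $w$ and put $o=\pi w/P_{00}$. Let $U$ range over unordered pairs of outcome values, with measure $P_{00}(1+o)^2dQ$, and set $p=o/(1+o)$. Given $U$, let $(Y_1^{0,0},Y_2^{0,0})$ be this pair in random order. Add one further value of $U$, with $p=1$, a common fixed value of $Y_j^{0,0}$, and mass $P_{11}-P_{00}E_Q[o^2]$. This mass is nonnegative because $E_Q[w^2]\le\psi$, and the total mass is $P_{00}+2\pi+P_{11}=1$.

Draw $(Y_1^{1,1},Y_2^{1,1})$, $(Y_1^{0,1},Y_2^{1,0})$ and $(Y_1^{1,0},Y_2^{0,1})$, independently of each other and of everything else, from the observed outcome laws for the corresponding exposure patterns. Given $U$, draw the exposures as independent Bernoulli$(p)$ variables, independently of all potential outcomes. This structure satisfies \textbf{A1}--\textbf{A4}, generates $P$, and has $\beta=E_Q[w\bar Y]$.
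\end{proof}

\begin{proof}[Proof of Proposition \ref{generic}]
The allowed laws are the mixtures of i.i.d.\ pairs on the compact space $[0,1]\times\{0,1\}$. They form a weakly compact set, as the continuous image of the set of mixing distributions. This set is closed in total variation, and so is the set of absolutely continuous laws. This proves completeness. Each $M_A(q)$ is continuous in total variation, so $\{S_A=0\}=\bigcap_i\{S_A<1/i\}$ is a $G_\delta$ set.

For density, average the joint density over dyadic squares in $(x_1,x_2)$. These averages converge in $L^1$. Each is a mixture of i.i.d.\ pairs within a finite-dimensional space, so by Carath\'eodory's theorem it is a finite mixture $\sum_i\nu_if_i^{\otimes2}$.

Choose disjoint intervals $J_i$ of small positive length. On $\{A=0\}$, reset $f_i$ to $1$ on $J_i$ and to $0$ on the other intervals, and renormalize. The change in total variation tends to zero as the intervals shrink. Now only component $i$ gives positive probability to $\{X\in J_i,A=0\}$. So there are constants $c_i$ for which $q=\sum_ic_i\ind(X\in J_i,A=0)$ has the same mean as $t$ in every component. Then $M_A(q)=0$.
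\end{proof}

\end{document}
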